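\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{xspace}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\val}{val}
\def\StackSPT{{\sc StackSPT}\xspace}
\def\DEF#1{\textbf{\emph{#1}}}

\begin{document}

\title{A Tight Catalan Bound for the\\ Stackelberg Shortest Path Tree Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a directed graph with $n$ vertices and a root $r$, in which $k$ edges are priceable and the others have fixed positive costs. A choice of positive prices gives a shortest path tree from $r$, and contracting its fixed-cost edges gives a \emph{reduced tree}. The data structure of [S.~Cabello. Stackelberg shortest path tree game, revisited. 2012] prepares separately for each of the $k^{\Theta(k)}$ conceivable reduced trees.

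We show that, with the tie-breaking rule of that paper, in every network at most $C_j=\frac{1}{j+1}\binom{2j}{j}$ reduced trees have a given set of $j$ edges. We construct a network that attains this bound for all sets at once. Hence the maximum number of reduced trees is exactly $\sum_j\binom kj C_j=\Theta(5^k/k^{3/2})$. It follows that nonnegative delays at the vertices of a graph with positive edge lengths can make at most $C_{n-1}$ trees the unique shortest path tree from $r$, and this is tight.

We also consider lists of nonnegative price functions that contain an optimal one for every choice of the demands. For $1\le k\le n-2$, a list of size $\binom{n+k-1}{k}$ always suffices and size $\binom{n-2}{k}$ may be necessary. The upper bound gives an exact algorithm that is single exponential in $n+k$.
\end{abstract}

\section{Introduction}

In a \emph{Stackelberg network pricing game}, a leader puts prices on the edges she owns, and a follower responds by buying a cheapest subnetwork of a prescribed kind. High prices bring more money per edge, but they push the follower towards the edges of the competitors. Exact algorithms for these games typically go through the possible responses of the follower, so it matters how many responses there can be.

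The study of such games goes back to Labb\'e et al.~\cite{lms}; see van Hoesel~\cite{h} for a survey. They are APX-hard already when the follower buys one path~\cite{j}. For a fixed number of priceable edges, polynomial time suffices even with many origins and destinations~\cite{bcn}. The version where the follower buys a shortest path tree is due to Bil\`o et al.~\cite{bgpw}, and Cabello~\cite{c} accelerated their algorithm with a data structure. His solution contains two enumerations, one over trees and one over price functions. We determine how far each of them can be shortened.

\paragraph{The shortest path tree game.}
A \DEF{network} is a directed graph $G=(V,E)$ with $n$ vertices and $m$ edges, together with:
\begin{itemize}
\item a root $r\in V$;
\item a set $E_P\subseteq E$ of $k\ge1$ \DEF{priceable} edges;
\item a cost $c(e)>0$ for each edge $e$ of $E_F=E\setminus E_P$, the \DEF{fixed-cost} edges.
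\end{itemize}
An instance of \StackSPT is a network with a \DEF{demand} $\phi(v)\ge0$ at each vertex. A \DEF{price function} $p$ assigns a price $p(e)\ge0$ to each priceable edge. Costs and prices are the edge weights that define shortest paths. Let $p(\pi)$ be the sum of the prices of the priceable edges on a path $\pi$, and let $T[r,v]$ be the path from $r$ to $v$ in a tree $T$. The task is to maximize the \DEF{revenue}
\[
\rho(p)~=~\max\Bigl\{\,\sum_{v\in V}\phi(v)\,p(T[r,v]) \Bigm| T \text{ a shortest path tree from $r$ under $p$}\Bigr\}.
\]
In~\cite{c} prices are strictly positive. Allowing the price $0$ does not change the supremum (Lemma~\ref{le:perturb}), and it is needed for the supremum to be attained.\footnote{Take a priceable path $r,a,b,v$, edges $r\to b$ and $a\to v$ of cost $1$, edges $r\to a$ and $r\to v$ of cost $2$, and unit demand at $v$ only. The revenue $2$ is attained only by the prices $1,0,1$.}

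We assume that every vertex is reachable from $r$ in $G-E_P$. If this fails for a vertex with positive demand, the revenue is unbounded. Other vertices can be joined to $r$ by very expensive edges. Our upper bounds allow parallel edges, and our examples have none.

For a positive price function, Cabello breaks ties between shortest paths by a fixed rule, which we recall in Section~\ref{sec:ties}. The \DEF{reduced tree} of $p$ arises from the resulting shortest path tree by contracting the fixed-cost edges. It is a rooted tree whose edges are distinct priceable edges. The \DEF{reduced trees of a network} are those of its positive price functions.

\paragraph{Our results and comparison.}
For constant $k\ge2$, Cabello~\cite{c} evaluates $\rho(p)$ in $O(\log^{k-1}n)$ time after $O(m+n\log^{k-1}n)$ preprocessing. He builds range searching structures for each rooted tree with edges in $E_P$, and there are more than $(k+1)^{k-1}$ such trees. Evaluating the $O(n^k)$ price functions of Bil\`o et al.\ then solves \StackSPT in $O(m+n^k\log^{k-1}n)$ time.

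Our main result is that the maximum number of reduced trees of a network with $k$ priceable edges is exactly
\[
\sum_{j=0}^k\binom kj C_j~=~\Theta\bigl(5^k/k^{3/2}\bigr),\qquad\text{where } C_j=\frac1{j+1}\binom{2j}j .
\]
Thus only exponentially many of Cabello's structures can ever be queried. An exponential number of reduced trees remains even if we only care about optimal prices: in one network of size polynomial in $k$, each of $C_k$ reduced trees belongs to the unique optimum for some demand function.

For the second enumeration, call a list of price functions \DEF{complete} for a network if it contains an optimal price function for every demand function. Every network has a complete list of size at most $\binom{n+k-1}k$. For $k\le n-2$, some network has none shorter than $\binom{n-2}k$. The ratio of the two bounds tends to $1$ when $k=o(\sqrt n)$. Our list can be searched with $O(k^2(k+\log n))$ operations per entry. This solves \StackSPT in $O(m+n^k\log n)$ time for constant $k$, which improves on~\cite{c} when $k\ge3$. For all $k\le n$ the time is $4^n$ times a polynomial. All our bounds are unconditional. The lower bounds count trees and price functions, and they do not restrict the running time of algorithms that avoid these enumerations.

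The closest earlier work is by Joswig and Schr\"oter~\cite{js}, who study shortest path trees when $k$ edges have independent variable weights. For generic costs they bound the number of trees by $\sum_j\binom kj(j+1)^{n-j-1}$ \cite[Theorem~17]{js}. They obtain the bound $k!$ for networks that consist of the root and $k$ disjoint variable edges, all of which must be used, joined by fixed-cost edges \cite[Lemma~15]{js}. These bounds also count certain trees that no choice of weights realizes, but we know of no better general bounds for the realizable ones. For trees that are the unique shortest path tree under some weights, our results replace them by $\binom{n+k-1}k$ and $C_k$, respectively. A binomial bound for a special class of networks, where all variable edges are incident to the root, appears in \cite[Remark~14]{js}.

The proofs combine three ideas:
\begin{itemize}
\item If we label each vertex by the last priceable edge on its path, then the number of vertices with each label determines the labeling. This is known in tropical geometry~\cite{ds}: a maximal cell of an arrangement of tropical hyperplanes is determined by its coarse type \cite[Theorem~2.9]{djs}. In particular, a reduced tree is determined by the numbers of children of its nodes.
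\item In an acyclic network these numbers, read in topological order, form a ballot sequence. Such sequences are familiar from the polytope of Stanley and Pitman~\cite{sp}. In a general network there is no such order at hand, as one edge may be above or below another depending on the prices. The main new step is to choose the order \emph{adaptively}, using only the numbers read so far.
\item For the examples we use costs that make shortest paths monotone along a line. For complete lists we also account for the revenue one increment at a time, as in the demand profile method of nonlinear pricing~\cite{w}.
\end{itemize}

\paragraph{Notation.}
The priceable edges are $e_1,\dots,e_k$, where $e_i$ goes from $s_i$ to $t_i$. We set $t_0=r$. Distances under $p$ are denoted by $d_p$, and distances in $G-E_P$ by $d_\infty$. Let $K=1+\sum_{e\in E_F}c(e)$, so that $d_p(r,v)<K$ for all $p$ and $v$. For $0\le a\le k$ and $1\le i\le k$ we define
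\[
\gamma(a,v)=\min\{d_\infty(t_a,v),K\},\qquad y_0(p)=0,\qquad y_i(p)=d_p(r,s_i)+p(e_i).
\]
Running times count arithmetic operations and comparisons.

\section{Minimum-Cost Assignments}
\label{sec:assign}

We collect some standard facts. Let $B$ be a finite set, and assume that giving the label $a\in\{0,\dots,k\}$ to $b\in B$ has a real cost $\gamma(a,b)$. The cost of a \DEF{labeling} $\lambda:B\to\{0,\dots,k\}$ is $\sum_b\gamma(\lambda(b),b)$. Its \DEF{profile} is the vector $\nu$ with $\nu_a=|\lambda^{-1}(a)|$. A labeling is \DEF{optimal} if no labeling with the same profile is cheaper. The \DEF{exchange graph} of $\lambda$ has the labels as vertices. For $a\ne a'$ with $\nu_a>0$, it has an edge from $a$ to $a'$ of length
\[
h(a,a')~=~\min\{\gamma(a',b)-\gamma(a,b)\mid\lambda(b)=a\}.
\]

\begin{lemma}\label{le:transport}
\begin{itemize}
\item[(i)] A labeling $\lambda$ is the only optimal labeling with its profile if and only if there are reals $y_0,\dots,y_k$ such that, for each $b\in B$, the only minimizer of $y_a+\gamma(a,b)$ is $a=\lambda(b)$.
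\item[(ii)] Let $\lambda$ be optimal, $\nu_a>0$ and $a'\ne a$. The exchange graph has no negative cycle. Take a shortest path from $a$ to $a'$ in it and, for each of its edges, relabel one element that attains the length of the edge. The new labeling is optimal, and its profile arises from $\nu$ by moving one unit from $a$ to $a'$.
\end{itemize}
\end{lemma}
\begin{proof}
The condition in (i) is sufficient because $\sum_b y_{\lambda(b)}$ depends only on the profile. Conversely, the labelings with a given profile are the vertices of a transportation polytope. If $\lambda$ is the only optimal vertex, a strictly complementary dual solution \cite[Section~7.9]{s} provides the values $y_a$. Part (ii) is one step of the successive shortest path algorithm \cite[Section~9.7]{amo}.
\end{proof}

We also need assignments that leave a part of $B$ unused. Let $X$ be a set of at most $|B|$ \DEF{slots}, with a real cost for each pair in $X\times B$. A \DEF{matching} of $X$ is an injective map $M:X\to B$. It \DEF{covers} the elements of its image. It is \DEF{optimal} if its total cost is minimum among all matchings of $X$.

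Let $M$ be a matching of $X$, let $M'$ be a matching of $X'\supseteq X$, and let $b_0$ be covered by $M$ but not by $M'$. Define $x_\ell=M^{-1}(b_{\ell-1})$ and $b_\ell=M'(x_\ell)$ for $\ell=1,2,\dots$, until an element $b_q$ not covered by $M$ is reached. No element is repeated, because both maps are injective and $M'$ does not cover $b_0$. We call this the \DEF{alternating path} from $b_0$. Exchanging the values of $M$ and $M'$ on $x_1,\dots,x_q$ gives again a matching of $X$ and a matching of $X'$.

\begin{lemma}\label{le:grow}
Let $M$ be an optimal matching of $X$, and let $X'\supseteq X$ with $|X'|\le|B|$. Some optimal matching of $X'$ covers every element covered by $M$.
\end{lemma}
\begin{proof}
Among the optimal matchings of $X'$, let $M'$ agree with $M$ on as many slots as possible. If some $b_0$ is covered by $M$ but not by $M'$, exchange along its alternating path. The sum of the two costs is unchanged, so both new matchings are optimal. The new matching of $X'$ agrees with $M$ on more slots, a contradiction.
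\end{proof}

\section{Removing Ties}
\label{sec:ties}

Let $\chi(\pi)=\sum_{e_i\in\pi}2^i$. Among the shortest paths from $r$ to a vertex, the rule of~\cite{c} first maximizes $p(\pi)$ and then maximizes $\chi(\pi)$. We replace this rule by a perturbation. A price function is \DEF{generic} if it is positive and, for each vertex $v$, all shortest paths from $r$ to $v$ use the same set of priceable edges.

\begin{lemma}\label{le:perturb}
Arbitrarily close to any price function $p$ there is a generic $p'$ such that each shortest path from $r$ under $p'$ is also shortest under $p$ and, subject to this, maximizes $p(\pi)$. If $p$ is positive, we can choose $p'$ with the same reduced tree as $p$.
\end{lemma}
\begin{proof}
Set $p'(e_i)=(1-\varepsilon)p(e_i)\mp\varepsilon^22^i$, with the minus sign if $p$ is positive and the plus sign otherwise. For small $\varepsilon>0$ these prices are positive. The weight of a path $\pi$ changes by $-\varepsilon p(\pi)\mp\varepsilon^2\chi(\pi)$. Hence $p'$ compares paths lexicographically by their weight under $p$, by $-p(\pi)$, and by $\mp\chi(\pi)$. For positive $p$ this is the rule above. Since $\chi(\pi)$ determines the set of priceable edges of $\pi$, the function $p'$ is generic.
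\end{proof}

Taking a shortest path tree for $p'$ we see that
\begin{equation}\label{eq:rho}
\rho(p)~=~\sum_{v\in V}\phi(v)\cdot\max\{p(\pi)\mid\pi\text{ a shortest path from $r$ to $v$ under $p$}\}.
\end{equation}
We say that $v$ \DEF{pays} the maximum in this formula. We also see that $\rho(p')\to\rho(p)$ as $\varepsilon\to0$.

Splitting a shortest path after its last priceable edge gives, for every $p$,
\begin{equation}\label{eq:dist}
d_p(r,v)~=~\min_{0\le a\le k}\bigl(y_a(p)+\gamma(a,v)\bigr).
\end{equation}
Now let $p$ be generic. The priceable edges on a shortest path appear by increasing distance from $r$, so all shortest paths to $v$ have the same last priceable edge. Let $\lambda_p(v)$ be its index, or $0$ if there is none. The reduced tree of $p$ consists of the edges $e_i$ such that $i$ is a value of $\lambda_p$. The parent of such an edge $e_i$ is given by $\lambda_p(s_i)$, where $0$ stands for the root.

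\begin{lemma}\label{le:unique}
If $p$ is generic, the minimum in (\ref{eq:dist}) is attained only by $a=\lambda_p(v)$.
\end{lemma}
\begin{proof}
Let $a$ attain the minimum. Then $\gamma(a,v)=d_\infty(t_a,v)$, because $d_p(r,v)<K$. If $a=0$, some shortest path to $v$ avoids $E_P$. Otherwise, concatenate a shortest path to $s_a$, the edge $e_a$, and a shortest path from $t_a$ to $v$ in $G-E_P$. This is a shortest walk, hence a path, and its last priceable edge is $e_a$.
\end{proof}

\section{The number of reduced trees}
\label{sec:trees}

Fix a network and a set $A\subseteq\{1,\dots,k\}$ of size $j$. We bound the number of reduced trees with edge set $\{e_i\mid i\in A\}$. By Lemma~\ref{le:perturb}, any such tree comes from a generic price function $p$. We write $y_a=y_a(p)$ and, for $i\in A$,
\[
u_i=d_p(r,s_i),\qquad f(i)=\lambda_p(s_i)\in A\cup\{0\}.
\]
The tree is described by the parent function $f$. Equation (\ref{eq:dist}) and the positivity of the prices give
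\begin{align}
&\gamma(a,s_i)~\ge~u_i-y_a,\quad\text{with equality if }a=f(i),\label{eq:dual}\\
&y_{f(i)}~\le~u_i~<~y_i.\label{eq:order}
\end{align}
Let $\nu_a=|f^{-1}(a)|$ be the number of children of $a$. Apply Lemma~\ref{le:transport}(i) to $B=A$ with the costs $\gamma(a,s_i)$. Together with Lemma~\ref{le:unique}, it shows that $\nu$ determines $f$.

Suppose that we know $\nu_a$ only for the indices $a$ in a set $S$, where $0\in S\subseteq A\cup\{0\}$. Let
\[
X(S)~=~\{(a,\ell)\mid a\in S,\ 1\le\ell\le\nu_a\}.
\]
We consider matchings of the slots $X(S)$ into $A$, where assigning $(a,\ell)$ to $i$ costs $\gamma(a,s_i)$. This matching problem can be set up without knowing $p$. An optimal matching need not give the true children of the elements of $S$. However, it always leaves $S$.

\begin{lemma}\label{le:escape}
If $A\setminus S\neq\emptyset$, then every optimal matching of $X(S)$ covers an element of $A\setminus S$.
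\end{lemma}
\begin{proof}
Let $M_f$ be a matching of $X(S)$ that sends the slots of each $a\in S$ to the children of $a$. It covers $i$ if and only if $f(i)\in S$. Choose $i_0\in A\setminus S$ with $y_{i_0}$ minimum. By (\ref{eq:order}) we have $y_{f(i_0)}<y_{i_0}$. Hence $f(i_0)\in S$, and $M_f$ covers $i_0$.

Assume that an optimal matching $M$ does not cover $i_0$. The alternating path from $i_0$ consists of slots $x_1,\dots,x_q$ with $M_f(x_\ell)=i_{\ell-1}$ and $M(x_\ell)=i_\ell$, where $i_q$ is not covered by $M_f$. Thus $f(i_q)\in A\setminus S$. From (\ref{eq:order}) and the choice of $i_0$ we get
\[
u_{i_q}~\ge~y_{f(i_q)}~\ge~y_{i_0}~>~u_{i_0}.
\]
The slot $x_\ell$ belongs to $f(i_{\ell-1})$. By (\ref{eq:dual}), its cost in $M$ exceeds its cost in $M_f$ by at least $u_{i_\ell}-u_{i_{\ell-1}}$. These differences add up to $u_{i_q}-u_{i_0}>0$. Exchanging along the path therefore makes $M$ cheaper, a contradiction.
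\end{proof}

\begin{lemma}\label{le:upper}
At most $C_j$ reduced trees of the network have edge set $\{e_i\mid i\in A\}$.
\end{lemma}
\begin{proof}
We define an ordering $a_0,\dots,a_j$ of $A\cup\{0\}$, together with an optimal matching $M_\ell$ of $X(S_\ell)$ for each $S_\ell=\{a_0,\dots,a_\ell\}$. Whenever there is a choice, we take the lexicographically first option. Let $a_0=0$ and let $M_0$ be an optimal matching of $X(S_0)$. For $\ell=0,\dots,j-1$ we proceed as follows.
\begin{itemize}
\item Let $a_{\ell+1}$ be an element of $A\setminus S_\ell$ covered by $M_\ell$. It exists by Lemma~\ref{le:escape}.
\item Let $M_{\ell+1}$ be an optimal matching of $X(S_{\ell+1})$ that covers everything covered by $M_\ell$. It exists by Lemma~\ref{le:grow}.
\end{itemize}
The \emph{code} of the reduced tree is the sequence $(z_0,\dots,z_j)$ with $z_\ell=\nu_{a_\ell}$.

By induction on $\ell$, the matching $M_\ell$ and the index $a_{\ell+1}$ are determined by the network, the set $A$, and the numbers $z_0,\dots,z_\ell$. Hence the code determines the ordering, then $\nu$, and then $f$. Different reduced trees thus have different codes.

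For $\ell<j$, the matching $M_\ell$ covers $a_1,\dots,a_{\ell+1}$, and it has $z_0+\dots+z_\ell$ slots. Therefore
\[
z_0+\dots+z_\ell~\ge~\ell+1\quad\text{for }0\le\ell<j,\qquad z_0+\dots+z_j~=~j.
\]
The sequences of nonnegative integers with these properties are the preorder sequences of numbers of children in plane trees with $j$ edges. There are $C_j$ of them~\cite{st}.
\end{proof}

We turn to the example. Let $L=(k+1)^2$. The acyclic network $G_k$ has the distinct vertices $r=t_0,s_1,t_1,\dots,s_k,t_k$ and the following edges:
\begin{itemize}
\item the priceable edges $e_i=s_i\to t_i$;
\item an edge $t_a\to s_i$ of cost $(i-a)^2$, for $0\le a<i\le k$;
\item an edge $r\to t_i$ of cost $L$, for $1\le i\le k$.
\end{itemize}
Call $f:A\to A\cup\{0\}$ a \DEF{staircase} if it is nondecreasing and $f(i)<i$ for all $i\in A$. There are $C_{|A|}$ staircases~\cite{st}.

\begin{lemma}\label{le:example}
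For each $A\subseteq\{1,\dots,k\}$ and each staircase $f$ on $A$, the network $G_k$ has a reduced tree with edge set $\{e_i\mid i\in A\}$ and parent function $f$.
\end{lemma}
\begin{proof}
Let $0=a_0<a_1<\dots<a_j$ be the elements of $A\cup\{0\}$. Put $y_0=0$ and, for $1\le\ell\le j$,
\[
\beta_\ell=\tfrac12+\max\{i\in A\mid f(i)<a_\ell\},\qquad
y_{a_\ell}=-a_\ell^2+\sum_{q=1}^{\ell}2\beta_q(a_q-a_{q-1}).
\]
The set in the maximum contains $a_\ell$. Each $y_a$ is an integer, and $y_a\le a(2k+1-a)\le k(k+1)<L$. The functions $g_a(x)=y_a+(x-a)^2$ satisfy
\[
g_{a_\ell}(x)-g_{a_{\ell-1}}(x)~=~2(a_\ell-a_{\ell-1})(\beta_\ell-x).
\]
Since $f$ is nondecreasing, at $x=i\in A$ this difference is positive if $a_\ell>f(i)$ and negative otherwise. As the values are integers, we obtain
\begin{equation}\label{eq:gap}
g_a(i)~\ge~g_{f(i)}(i)+1\qquad\text{for all $i\in A$ and all $a\in A\cup\{0\}$ with $a\ne f(i)$}.
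\end{equation}

Set $p(e_i)=y_i-g_{f(i)}(i)$ for $i\in A$. This price is at least $1$, by (\ref{eq:gap}) with $a=i$. For $i\notin A$ set $p(e_i)=L$; then $e_i$ lies on no shortest path and $d_p(r,t_i)=L$. By induction on $i\in A$, inequality (\ref{eq:gap}) shows that the only shortest path to $t_i$ ends with $t_{f(i)},s_i,t_i$ and has weight $y_i$.
\end{proof}

Let $G_k^+$ arise from $G_k$ by adding, for $1\le i\le k$ and each integer $1\le\theta<L$, a vertex $v_{i,\theta}$, an edge $t_i\to v_{i,\theta}$ of cost $1$, and an edge $r\to v_{i,\theta}$ of cost $\theta+1$. The new vertices have no outgoing edges, so $G_k^+$ and $G_k$ have the same reduced trees.

\begin{lemma}\label{le:optimal}
For each staircase $f$ on $\{1,\dots,k\}$ there is a demand function on $G_k^+$ for which the price function constructed in Lemma~\ref{le:example} is the unique optimum.
\end{lemma}
\begin{proof}
Call this price function $p^*$, and let $y_i^*=y_i(p^*)$. Let $F_i$ be the total cost of the fixed-cost edges on the shortest path to $t_i$ under $p^*$. Give demand $(3kL)^{k-i}$ to the vertex $v_i=v_{i,y^*_i}$, for $1\le i\le k$, and demand $0$ to all other vertices. Under $p^*$, the vertex $v_i$ pays $y_i^*-F_i\ge1$. Under any price function it pays less than $L$.

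Let $p$ be any price function. Call an index $a$ \emph{close} if $|y_a(p)-y_a^*|\le1/3$. If all indices smaller than $i$ are close, then (\ref{eq:gap}) and induction show that the shortest paths to $s_1,\dots,s_i$ are the same as under $p^*$. In this case $v_i$ pays $y_i(p)-F_i$ if $y_i(p)\le y_i^*$, and it pays $0$ otherwise.

If all indices are close, it follows that $\rho(p)\le\rho(p^*)$. Equality requires $y_i(p)=y_i^*$ for all $i$, which means $p=p^*$. Otherwise, let $i$ be the first index that is not close. Compared with $p^*$, the vertices $v_1,\dots,v_{i-1}$ pay no more, and $v_i$ pays at least $1/3$ less. Hence
\[
\rho(p)-\rho(p^*)~\le~-\tfrac13(3kL)^{k-i}+(k-1)L\,(3kL)^{k-i-1}~<~0.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:trees}
For each $k\ge1$, the maximum number of reduced trees of a network with $k$ priceable edges is
\[
\sum_{j=0}^k\binom kjC_j~=~\Theta\bigl(5^k/k^{3/2}\bigr).
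\]
It is attained by an acyclic network with $O(k^3)$ vertices and integer costs $O(k^2)$, in which each of $C_k$ reduced trees is the reduced tree of the unique optimal price function for some demand function.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{le:upper}, \ref{le:example} and~\ref{le:optimal}. For the estimate, note that $C_j=\Theta(4^j/(j+1)^{3/2})$ and $\sum_j\binom kj4^j=5^k$. The terms with $j<k/2$ form an exponentially small fraction of the last sum.
\end{proof}

The bound can also be stated without prices. A \DEF{delay} at a vertex is a nonnegative number that is added to the length of each path through that vertex.

\begin{corollary}
Let $H$ be a simple graph, directed or undirected, with $n$ vertices, positive edge lengths and a root $r$. At most $C_{n-1}$ spanning trees of $H$ are the unique shortest path tree from $r$ for some choice of delays. Equality holds for the complete graph on $\{0,\dots,n-1\}$ with root $0$, where the edge $\{a,i\}$ has length $(i-a)^2$.
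\end{corollary}
\begin{proof}
Regard an undirected edge as two opposite edges. Uniqueness survives small perturbations, so we may assume that the delays are positive. Split each vertex $v\ne r$ into a priceable edge whose tail receives the edges entering $v$ and whose head emits the edges leaving $v$. Add sufficiently expensive edges from $r$ to all other vertices. The trees in question become reduced trees with $n-1$ edges, and Lemma~\ref{le:upper} applies.

The complete graph becomes $G_{n-1}$ with additional edges into $r$ and additional edges $t_a\to s_i$ for $a>i$. Inequality (\ref{eq:gap}) also holds for $a>i$, so these edges create no new shortest paths in the proof of Lemma~\ref{le:example}.
\end{proof}

\section{Complete lists of price functions}
\label{sec:lists}

We now consider labelings of $B=V\setminus\{r\}$ with the costs $\gamma(a,v)$, and we always put $\lambda(r)=0$. The classes of $\lambda_p$ with nonzero label are the sets called $V(e_i,p)$ in~\cite{c}. We first count the labelings, and then associate one price function with each of them.

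\begin{lemma}\label{le:labelings}
In any network, the generic price functions $p$ give at most $\binom{n+k-1}k$ labelings $\lambda_p$. For $1\le k\le n-2$ this bound is attained.
\end{lemma}
\begin{proof}
By Lemmas~\ref{le:transport}(i) and~\ref{le:unique}, $\lambda_p$ is the only optimal labeling with its profile. A profile consists of $k+1$ nonnegative integers with sum $n-1$, which gives the bound.

For the example, take the complete directed graph on $V\setminus\{r\}$, with costs in the interval $(1,2)$ such that different sets of edges have different total costs. Each of its edges is a shortest path. Choose distinct vertices $z_0,\dots,z_k$ in it. Add the priceable edges $e_i=r\to z_i$ for $i\ge1$, and an edge $r\to z_0$ of large cost $D$.

With respect to the costs $d_\infty(z_a,v)$, different labelings have different costs, because they correspond to different sets of edges. Thus each profile has exactly one optimal labeling $\lambda$. Let $y_0,\dots,y_k$ be the values that Lemma~\ref{le:transport}(i) gives for $\lambda$; they do not depend on $D$. For large $D$, the prices $p(e_i)=D+y_i-y_0$ are positive for every profile. They are generic, and $\lambda_p=\lambda$.
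\end{proof}

Let $\lambda$ be any labeling and let $A$ be the set of its nonzero values. We say that $\lambda$ is \DEF{feasible} if iterating the map $i\mapsto\lambda(s_i)$ leads each $i\in A$ to $0$, and the following system in the unknowns $y_i$, $i\in A$, has a solution, where $y_0=0$:
\begin{align}
y_{\lambda(v)}+\gamma(\lambda(v),v)&~\le~y_a+\gamma(a,v)&&\text{for }v\in V\setminus\{r\},\ a\in A\cup\{0\},\label{eq:c1}\\
y_{\lambda(s_i)}+\gamma(\lambda(s_i),s_i)&~\le~y_i&&\text{for }i\in A.\label{eq:c2}
\end{align}
These are difference constraints, and (\ref{eq:c1}) with $a=0$ bounds each unknown from above. Hence, for feasible $\lambda$, the system has a componentwise largest solution $y^\lambda$. For $i\in A$, let $p_\lambda(e_i)$ be the slack of (\ref{eq:c2}) at $y^\lambda$. For $i\notin A$, let $p_\lambda(e_i)=K$. The price function $p_\lambda$ does not depend on the demands. Finally, define
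\[
F_0=0,\qquad F_i=F_{\lambda(s_i)}+\gamma(\lambda(s_i),s_i)\ \text{ for }i\in A,\qquad
\val(\lambda)=\sum_{v\in V}\phi(v)\bigl(y^\lambda_{\lambda(v)}-F_{\lambda(v)}\bigr).
\]

\begin{lemma}\label{le:candidate}
\begin{itemize}
\item[(i)] If $\lambda$ is feasible, then $\rho(p_\lambda)\ge\val(\lambda)$.
\item[(ii)] For each price function $p$ there is a generic $p'$ such that $\lambda_{p'}$ is feasible and $\rho(p)\le\val(\lambda_{p'})$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), write $y=y^\lambda$ and $u(v)=y_{\lambda(v)}+\gamma(\lambda(v),v)$. Iterating (\ref{eq:c2}) gives $y\ge0$, and (\ref{eq:c1}) gives $u(v)\le d_\infty(r,v)<K$. Therefore $\gamma(\lambda(v),v)=d_\infty(t_{\lambda(v)},v)$, and $u(v)$ is the minimum of $y_a+d_\infty(t_a,v)$ over $a\in A\cup\{0\}$.

Along any edge, $u$ increases by at most the weight of the edge. For fixed-cost edges this is the triangle inequality. For $i\in A$ we have $u(t_i)\le y_i=u(s_i)+p_\lambda(e_i)$, and the remaining edges have price $K$. Since $u(r)=0$, every walk from $r$ to $v$ has weight at least $u(v)$.

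Following the labels back from $v$ to the root, we find a walk of weight exactly $u(v)$ whose prices add up to $y_{\lambda(v)}-F_{\lambda(v)}$. Any cycle in this walk has weight $0$ and can be removed without changing that sum. The claim follows from (\ref{eq:rho}).

For (ii), take $p'$ from Lemma~\ref{le:perturb} and let $\lambda=\lambda_{p'}$. The map $i\mapsto\lambda(s_i)$ is the parent function of a reduced tree, so it leads to $0$. Let $\pi$ be a shortest path to $v$ under $p'$. Its fixed-cost edges have total cost $F_{\lambda(v)}+\gamma(\lambda(v),v)$. It is also shortest under $p$, which gives $d_p(r,v)=y_{\lambda(v)}(p)+\gamma(\lambda(v),v)$. By (\ref{eq:dist}) and $p\ge0$, the values $y_a(p)$ satisfy (\ref{eq:c1}) and (\ref{eq:c2}). Under $p$, the vertex $v$ pays
\[
p(\pi)~=~y_{\lambda(v)}(p)-F_{\lambda(v)}~\le~y^\lambda_{\lambda(v)}-F_{\lambda(v)}.\qedhere
\]
\end{proof}

One could hope that most labelings are never optimal for the leader. The next example rules this out.

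\begin{lemma}\label{le:chain}
For $1\le k\le n-2$ there is a network with $n$ vertices and $k$ priceable edges for which every complete list has at least $\binom{n-2}k$ members.
\end{lemma}
\begin{proof}
Let $N=n-k-1$. The priceable edges form a path $r=t_0,t_1,\dots,t_k$, and the other vertices are $v_1,\dots,v_N$. For $0\le i\le k$ and $1\le q\le N$ there is an edge $t_i\to v_q$ of cost $1+\sum_{j=i+1}^k4^{jq}$. To meet the reachability assumption, we add edges from $v_1$ to $t_1,\dots,t_k$ that are too expensive to lie on a shortest path to any $v_q$. Only the vertices $v_q$ will have demand. We write $\Phi(q)=\phi(v_q)+\dots+\phi(v_N)$, so that $\Phi(N+1)=0$.

Let $p$ be a price function. A shortest path to $v_q$ leaves the priceable path at a vertex $t_i$ such that $i$ maximizes
\[
\sum_{j=1}^{i}\bigl(4^{jq}-p(e_j)\bigr).
\]
Let $\iota(q)$ be the largest maximizer, and let $\iota(0)=0$. Then $v_q$ pays $p(e_1)+\dots+p(e_{\iota(q)})$. Each term of the sum increases with $q$, so $\iota$ is nondecreasing. Let $\tau_j$ be the least $q$ with $\iota(q)\ge j$, or $N+1$ if there is none. The vector $\tau(p)=(\tau_1,\dots,\tau_k)$ does not depend on the demands.

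For $q\le N$, the indices $j$ with $\tau_j=q$ are those with $\iota(q-1)<j\le\iota(q)$. The sum of $4^{jq}-p(e_j)$ over these indices is nonnegative, because $\iota(q)$ is a maximizer. It follows that
\begin{equation}\label{eq:profile}
\rho(p)~=~\sum_{j=1}^kp(e_j)\,\Phi(\tau_j)~\le~\sum_{j=1}^k4^{j\tau_j}\,\Phi(\tau_j).
\end{equation}

Consider any integers $1\le q_1\le\dots\le q_k\le N$, and let $\mu(q)$ be the number of indices $j$ with $q_j\le q$. Define the demands by
\[
\Phi(1)=1,\qquad\Phi(q+1)=\frac{\Phi(q)}{2\cdot4^{\mu(q)}}\quad\text{for }1\le q<N.
\]
They are positive because $\Phi$ decreases. When $q<N$ is increased by one, the quantity $4^{jq}\Phi(q)$ is multiplied by $4^{j-\mu(q)}/2$. This factor is larger than $1$ if $q<q_j$ and smaller than $1$ otherwise. Hence $q_j$ is the only maximizer of $4^{jq}\Phi(q)$ over $1\le q\le N+1$.

The prices $p(e_j)=4^{jq_j}$ give $\iota=\mu$ and $\tau_j=q_j$. Their revenue is the largest possible value of the right side of (\ref{eq:profile}). Consequently, every optimal price function $p$ for these demands has $\tau(p)=(q_1,\dots,q_k)$. A complete list needs a different member for each such sequence, and there are $\binom{N+k-1}k=\binom{n-2}k$ sequences.
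\end{proof}

\begin{theorem}\label{th:lists}
Every network with $n$ vertices and $k$ priceable edges has a complete list of at most $\binom{n+k-1}k$ nonnegative price functions. For $1\le k\le n-2$, some such network has no complete list with fewer than $\binom{n-2}k$ members. For constant $k$, the worst-case size of a shortest complete list is thus $(1+o(1))\,n^k/k!$.
\end{theorem}
\begin{proof}
Take the price functions $p_\lambda$, where $\lambda$ ranges over the feasible labelings of the form $\lambda_{p'}$ with $p'$ generic. This list is complete by Lemma~\ref{le:candidate}, and Lemma~\ref{le:labelings} bounds its size. The lower bound is Lemma~\ref{le:chain}.
\end{proof}

\begin{corollary}
For every $k\ge1$, an optimal nonnegative price function for \StackSPT can be computed in polynomial space and
\[
O\left(k(m+n\log n)+\binom{n+k-1}k\,k^2(k+\log n)\right)
\]
time, where the hidden constant does not depend on $k$.
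\end{corollary}
\begin{proof}
We obtain the values $\gamma(a,v)$ with $k+1$ runs of Dijkstra's algorithm. Arrange the profiles in a tree rooted at $(n-1,0,\dots,0)$, where the parent of a profile is obtained by moving one unit from its last nonzero coordinate to coordinate $0$. We traverse this tree depth first and maintain an optimal labeling $\lambda$ for the current profile. Since each $\lambda_p$ with $p$ generic is the only optimal labeling with its profile, all of them are visited.

For each pair of labels $a\ne a'$ we keep the vertices with label $a$ in a heap with keys $\gamma(a',v)-\gamma(a,v)$, as is usual for transportation problems with one small side; see for example~\cite{tn}. We also keep the total demand of each label. The heaps provide the exchange graph. By Lemma~\ref{le:transport}(ii), a step of the traversal needs one run of the Bellman--Ford algorithm on $k+1$ vertices and at most $k$ changes of label. This takes $O(k^3+k^2\log n)$ time.

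The constraints (\ref{eq:c1}) amount to the $O(k^2)$ inequalities $y_a-y_{a'}\le h(a,a')$ given by the edges of the exchange graph within $A\cup\{0\}$. In $O(k^3)$ further time we can therefore test whether $\lambda$ is feasible and, if so, compute $y^\lambda$, $p_\lambda$ and $\val(\lambda)$. We return $p_\lambda$ for a visited feasible labeling of largest value. It is optimal by Lemma~\ref{le:candidate}.
\end{proof}

\end{document}
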